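# Parity Is as Flat as a Constant: The Norm–Sharpness Frontier of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lintilhac and Shaikh (2026) bound the generalization error of a 1.5-layer transformer using the squared norm $N$ and the Hessian trace $S$ of an explicit construction. Their bounds on both quantities are cubic in the Fourier degree of the target. We determine how far this pair can be improved. Consider a Boolean target that equals 1 with probability $p$. Once $N$ passes a polynomial threshold, the least attainable sharpness lies between $2p/N$ and $O(\log N/N)$, whatever the degree and sparsity. The first value is asymptotically exact when $N$ is well above the threshold and well below the context length $T$. The second is tight for $N\gtrsim T\log^2T$ among transformers with bounded activations, because very flat transformers must form an attention sink. For PARITY we improve $(N,S)$ from order $(T^3,T^3)$ to order $(T\log^2T,\,1/(T\log T))$, so chain of thought can lower the product $NS$ by at most a logarithmic factor. We also exhibit two transformers near the frontier with the same norm and the same training Hessian, one always correct and the other wrong on every unseen input.

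---

Transformers can express PARITY (Chiang and Cholak, 2022; Liu et al., 2023), yet training favors functions of low sensitivity (Bhattamishra et al., 2023). One proposed explanation is that sensitive functions occupy sharp minima (Hahn and Rofin, 2024). Lintilhac and Shaikh (2026), henceforth LS, developed this into a PAC-Bayes method. For a target of degree $D$ and sparsity $\omega$, they build a transformer with squared norm $O(D^3+\omega D\log^2T)$ and Hessian trace $O(\omega D^3)$. They then assume that the learner does at least as well in norm and sharpness.

LS show that their construction is not Pareto-optimal, but they do not locate the frontier. This leaves open whether the growth with degree belongs to the target or to the construction. We locate the frontier. Degree affects the norm at which it begins, and beyond that point degree has essentially no effect.

**Contributions.**

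1. We determine the *norm–sharpness frontier* for Boolean targets to within one logarithm. We find its exact leading constant for long contexts, and its exact order for large norms and bounded activations. Arbitrary real labels obey the same law up to logarithms.
2. We prove a *rigidity theorem*. In any sufficiently flat transformer, the output position attends almost only to itself and its residual vector nearly vanishes.
3. We show that *norm and the full Hessian together* cannot distinguish generalization from memorization, even near the frontier.
4. We show that *chain of thought* improves the norm–sharpness product for PARITY by at most a factor $O(\log T)$.

Write $f:\{0,1\}^T\to\mathbb R$ as $\sum_A c_A\chi_A$, where $\chi_A(x)\in\{0,1\}$ indicates that $\sum_{i\in A}x_i$ is even. The sparsity $\omega$ counts the nonzero $c_A$, and the degree $D$ is the largest $|A|$ among them.

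We use the architecture of LS with one-hot positions. The output position is $*=T+1$, with $x_*=0$. The space $\mathbb R^{T+2}$ has basis $e_1,\dots,e_T,e_*,e_z$, and position $t$ is embedded as $y_t=e_t+x_te_z$. The transformer computes

$$
\pi_{tj}=\operatorname{softmax}_j(y_t^\top Wy_j),\qquad \bar y_t=\sum_j\pi_{tj}y_j,\qquad h_t=(M^\top V^\top\bar y_t+\Gamma)_+,
$$

$$
g_t=e_t+F^\top h_t,\qquad a_t=\operatorname{softmax}_t(g_*^\top Ug_t),\qquad \mathcal T(x)=\sum_t a_t\,v^\top g_t .
$$

Our $W,V,U,v$ are their $W^{(1)},V^{(1)},W^{(2)},V^{(2)}$. The term $e_t$ is the skip connection on which their construction relies. We call $(W,V,M,\Gamma,F)$ the *first layer* and $(U,v)$ the *readout*, and $\|\Theta\|$ is the Euclidean norm of all parameters. Throughout, $T\ge12$, $D\ge1$, logarithms are natural, and $C,c>0$ denote absolute constants.

## 1 Theoretical Results

Let $\mu$ be any distribution on $\{0,1\}^T$, for example the uniform distribution or the empirical distribution of a training set.

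**Definition 1 (Frontier).** An *interpolator* is a parameter vector $\Theta$, of any MLP width, such that on the support of $\mu$ the output equals $f$ and no ReLU input is zero. Its *sharpness* is

$$
S(\Theta)=\operatorname{Tr}\nabla^2\,\mathbb E_\mu(\mathcal T-f)^2=2\,\mathbb E_\mu\|\nabla\mathcal T\|^2 .
$$

Let $S^*(N)$ be the infimum of $S$ over interpolators with $\|\Theta\|^2\le N$. Let $S_G^*(N)$ be the same infimum when we also require $\|g_t\|\le G$ for all $t$ on the support of $\mu$.

*Remark.* The product $NS$ is the relevant figure of merit. Suppose the perturbation term is dropped from the bound of LS, as in their truncated bound, and the noise level is optimized. For $m$ samples, sub-Gaussian constant $\Sigma$ and fixed confidence, the result is

$$
O\big((\Sigma^2NS/m)^{1/3}+\Sigma/\sqrt m\big).\tag{1}
$$

**Theorem 2.** *Let $f$ be $\{0,1\}$-valued, with degree $D$ and sparsity $\omega\le T$. Put $p=\mu(f=1)$ and $N_0=\omega^2D^4\log^2T$. The following hold for every $N\ge CN_0$.*

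*(a) We have*
$$\frac{2p}{N}\le S^*(N)\le\frac{C\log N}{N}.$$

*(b) If $N\le T/2$, then*
$$S^*(N)\le\frac{2p+C(N_0/N)^{2/3}+CN/T}{N}.$$

*(c) If $N\ge CT\log^2T$ and $G\ge2$, then*
$$\frac{c\,p\log N}{GN}\le S_G^*(N)\le\frac{C\log N}{N}.$$

*All three statements also hold for an arbitrary $\{0,1\}$-labeling of $m$ points, with $N_0=m^4\log^2(mT)$.*

In particular, $S^*(N)=(2p+o(1))/N$ when $N_0\ll N\ll T$. The lower bounds hold even for the constant target $f=1$. The construction of LS has $G\approx\sqrt2$, so it satisfies the restriction in (c).

**Theorem 3.** *Every real-valued target has $S^*(N)\ge2\,\mathbb E_\mu f^2/N$. Conversely:*

*(a) For arbitrary labels in $[-1,1]$ on $m$ points, $S^*(N)\le C\log^3N/N$ whenever $Cm^2T\le N\le2^{T/32}$.*

*(b) If $\sum_Ac_A^2\le1$ and $1\le\omega\le T/12$, then for every $\mu$ we have $S^*(N)\le C\omega(\omega+\log^2N)/N$ whenever $N\ge C\omega D^2T$.*

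**Proof Strategy.** A high-degree target makes the MLP output very sensitive to the MLP weights. This contributes to the sharpness only if the readout passes the sensitivity on. In Step 1 we design readouts that are saturated or exactly stationary at every value the MLP produces. In Step 2 we prove lower bounds from identities that relate the gradients of different weight matrices.

### 1.1 Step 1: Existence of Flat Constructions

A *threshold sum* is a function $\psi(x)=\sum_l b_l\mathbf 1[\ell_l(x)\ge1]$. Here each $b_l$ is a scalar or a vector, and each $\ell_l$ is a nonzero affine form with integer coefficients and $\ell_l(0)\le1$. Its *weight* is $\sum_l\|b_l\|\,\|\ell_l\|_1$, where $\|\ell\|_1$ includes the constant coefficient. In the next three propositions, hypotheses and conclusions refer to the support of $\mu$.

The first readout spreads its attention evenly over many positions that all store the correct label.

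**Proposition 4.** *Let $f$ be a $\{0,1\}$-valued threshold sum of weight at most $B$ in at most $B$ variables, where $B\ge1$. Put $K=B^2\log^2T$. For $CK\le N\le T/2$,*
$$N\,S^*(N)\le2p+C(K/N)^{2/3}+CN/T.$$

This method runs out of positions when $N\approx T$. The second readout uses four weakly attended positions to cancel the derivative of the output with respect to the MLP output.

**Proposition 5.** *There is an absolute $\delta_0>0$ with the following property. Let $f$ be a $\{0,1\}$-valued threshold sum of weight $B$, let $0<\delta\le\delta_0T^{-1/3}$, and put $L=\log(1/\delta)$. Some interpolator satisfies*
$$\|\Theta\|^2\le C\big(L^2/\delta^2+T(1+\delta B)\big),\qquad\|\nabla\mathcal T(x)\|^2\le C\delta^2/L,\qquad\|g_t\|\le2 .$$
*Its first-layer gradient is exactly zero. Its readout gradient depends only on $T$, $\delta$ and the label $f(x)$.*

The third readout performs this cancellation for several Boolean features at once.

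**Proposition 6.** *Let $f=\sum_{i=1}^kc_i\phi_i$, where the $\phi_i$ are $\pm1$-valued threshold sums of total weight $B$. Suppose $0<\|c\|_2\le1$ and $6k\le T$. For every $\delta\in(0,1]$, some interpolator satisfies*
$$\|\Theta\|^2\le C\Big(\frac{k\,(k+\log^2(T/\delta))}{\delta^2}+T(1+\delta B)\Big),\qquad\|\nabla\mathcal T(x)\|\le C\delta .$$

Appendix B gives the constructions and derives the upper bounds in Theorems 2 and 3.

### 1.2 Step 2: Lower Bounds

The output is linear in $v$, so $\mathcal T=v^\top\nabla_v\mathcal T$. By Cauchy–Schwarz, every interpolator satisfies

$$
\|\Theta\|^2S(\Theta)\ge2\,\mathbb E_\mu f^2.\tag{2}
$$

This proves the lower bounds in Theorems 2(a) and 3. The next theorem shows that, at large norm, coming close to (2) dictates the attention pattern.

**Theorem 7 (Flatness forces a sink).** *Suppose $\|\Theta\|\le R$ and $\mathcal T(x)=1$. Put $\gamma=\|\nabla\mathcal T(x)\|$ and $P=R\gamma$. If $4R\gamma^2\sqrt{T+1}\le1$, then on input $x$,*
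$$\|g_*\|\le2P\gamma,\qquad1-a_*\le\gamma\big(2P\sqrt{T+1}+6P^3\big).$$

Such concentrated attention requires a logit gap of order $\log N$, which must be produced by the tiny query $g_*$. This is the source of the logarithm in Theorem 2(c).

Finally, a threshold on $N$ that grows polynomially with the degree cannot be avoided.

**Proposition 8.** *A transformer of any width that computes a parity $\chi_A$ of degree $D$ on the whole cube has $\|\Theta\|^2\ge cD^{1/8}$.*

The proofs are in Appendix C.

## 2 Testing the Domination Assumption

In the constructive method, a learner inherits a guarantee from a construction whose norm and sharpness it matches. LS also suggest comparing Hessian spectra to detect a change of mechanism. At the unperturbed minimum, neither comparison is sufficient.

**Theorem 9.** *(a) Let $f$ be $\{0,1\}$-valued with sparsity at most $T$, and let $X$ be any training set of size $m$. There are interpolators $\Theta$ and $\hat\Theta$ with the same width, the same norm and the same training-loss Hessian matrix, and with $\|\Theta\|^2S(\Theta)=O(\log(mT))$. The first computes $f$ everywhere. The second computes $1-f$ on every input outside $X$.*

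*(b) Let $m=\lfloor T/2\rfloor$. There is an interpolating learner for parities whose output always makes (1) of order at most $(\log T/T)^{1/3}$. Yet for any rule that chooses a noise level from the data, there is a target parity on which the expected test loss under Gaussian weight noise is at least $1/8$, with probability at least $1-2^{-T/2}$ over a uniform sample.*

The proof is in Appendix D. This does not refute the main theorem of LS, which keeps a perturbation term and concerns their own construction. It shows that the method cannot in general treat that term as a small correction.

## 3 Consequence for Chain of Thought

The bounds of LS for one-pass PARITY are $N,S=O(T^3)$. Apart from the perturbation term, these enter the exponent of their error bound through $m\sigma^2S/(4\Sigma^2)+N/(2\sigma^2)$. The minimum of this expression over the noise level $\sigma$ is $\sqrt{mNS/2}/\Sigma$, so again the product is what matters.

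**Theorem 10.** *A transformer of MLP width $2T+1$ computes $x_1\oplus\dots\oplus x_T$ exactly in one pass, with*
$$\|\Theta\|^2=O(T\log^2T),\qquad S(\Theta)=O\Big(\frac1{T\log T}\Big).$$
*Every chain-of-thought model with a linear output vector that predicts all prefix parities exactly has $\|\Theta\|^2S(\Theta)\ge1$, when the loss is averaged over steps and uniform inputs.*

The one-pass product therefore falls from $O(T^6)$ to $O(\log T)$, with a narrower MLP than that of LS. No chain-of-thought model of this kind can improve on it by more than a factor $O(\log T)$. The proof is in Appendix D.

## 4 Further Discussion

**Implications.** Our results describe what the idealized learner of LS returns when it strongly penalizes sharpness. Fix a training set with Boolean labels, minimize $\alpha\|\Theta\|+\beta S(\Theta)$ over interpolators, and let $\Lambda=(\beta/\alpha)^{1/3}\to\infty$. By Theorem 2(a) with $N=\Lambda^2$, any solution within a factor two of the optimum has $\|\Theta\|=O(\Lambda\log\Lambda)$ and $S=O(\Lambda^{-2}\log\Lambda)$. Each training example has $\gamma^2\le mS/2$. Theorem 7 then gives $a_*\to1$ and $g_*\to0$ on every positive example, whatever the target.

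### 4.1 Related Work

The closest work is LS. Their Appendix D improves their construction by rescaling and pruning, but gives no lower bound. Our first layer uses standard devices: logits scaled by $\log T$, and ReLU lookup of counts (Chiang and Cholak, 2022; Liu et al., 2023). Proposition 8 follows the bit-flip approach of Hahn (2020), while keeping the dependence on the weights polynomial.

Hahn and Rofin (2024) prove that sensitive transformers with layer normalization are brittle under finite perturbations, with the weights fixed and the length growing. Köver et al. (2026) and Zhu and Chiang (2026) study the size of the set of parameters that solve a task. These quantities differ from the Hessian at a fixed length, so their results are compatible with ours.

Dinh et al. (2017) showed that rescaling changes sharpness. Wen, Li and Ma (2023) constructed flattest ReLU networks that memorize, which is the nearest precedent for Theorem 9(a). Their two-layer networks cannot have sharpness tending to zero, and their result does not optimize the norm jointly. Harwani (2026) gives a two-layer example in which sharpness ties and norm separates. Vardhan et al. (2026) prove that flattest interpolators do generalize for certain Gaussian data. Saturation is known to produce flatness under cross-entropy and logistic losses (Granziol, 2020; Qiao and Wang, 2025). Proposition 4 moves that idea into attention, where it applies to exact fits under squared loss.

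Inequality (2) is Euler's identity, used similarly by Liang et al. (2019). The identity behind Theorem 7 is in the spirit of the symmetry relations of Kunin et al. (2021). Attention sinks have been derived from task requirements (Ran-Milo, 2026) and from gradient flow (Varre et al., 2026). Theorem 7 derives one from norm and flatness alone.

### 4.2 Limitations

We treat the one-hot architecture of LS, without their random projection. For Fourier-sparse targets our MLP has width $O(\omega D)$, which is within their width $4(D+1)$ for a single parity but not in general.

Three gaps remain. We do not know whether the logarithm in Theorem 2(a) is needed when activations are unbounded. The threshold for a degree-$D$ parity is located only between $D^{1/8}$ and $D^4\log^2T$. The dependence on $\omega$ in Theorem 3(b) has no matching lower bound.

We do not determine the best loss under finite weight noise. The memorizing networks in Theorem 9(a) have norm polynomial in $m$ and $T$, so they are consistent with bounds that use the norm alone (Edelman et al., 2022).

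**Discussion.** Above a polynomial norm threshold, the trade-off between norm and Hessian trace is essentially the same for a constant, a parity and random labels. In this architecture, an explanation of the low-degree bias or of the benefit of chain of thought must use something else, such as the minimum norm, finite perturbations, or the training dynamics.

## Appendix A: Gradients and the First Layer

### A.1 Gradients

Fix an input, and put
$$q=U^\top g_*,\qquad d_t=v^\top g_t-\mathcal T,\qquad\kappa=\sum_ta_td_tg_t,\qquad\lambda_t=\partial\mathcal T/\partial g_t.$$
We write $v_t$ and $q_t$ for coordinates along $e_t$. The derivative of $\mathcal T$ in the $t$-th readout logit is $a_td_t$, and $\sum_ta_td_t=0$. Hence

$$
\nabla_v\mathcal T=\sum_ta_tg_t,\qquad\nabla_U\mathcal T=g_*\kappa^\top,\qquad\nabla_F\mathcal T=\sum_th_t\lambda_t^\top,\tag{3}
$$

$$
\lambda_t=a_t(v+d_tq)+\mathbf 1[t=*]\,U\kappa,\qquad\sum_t\lambda_t=v+U\kappa.\tag{4}
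$$

Changing every logit of a softmax by at most $s$ changes its weights by at most $2s$ in $\ell_1$. Since $\|y_t\|\le\sqrt2$, the Jacobian of each $g_t$ in the first-layer parameters has operator norm $O(1+\|\Theta\|^3)$.

### A.2 Threshold sums

We have
$$\chi_A=1+\sum_{j=1}^{|A|}(-1)^j\,\mathbf 1\Big[\sum_{i\in A}x_i\ge j\Big],$$
so a parity of degree at most $D$ has weight at most $3D^2$. If $f$ is $\{0,1\}$-valued and $A\neq\emptyset$, then $c_A$ is the uniform average of $(2f-1)(2\chi_A-1)$, so $|c_A|\le1$. Therefore $f=f(0)+\sum_{A\ne\emptyset}c_A(\chi_A-1)$ has weight at most $3\omega D^2$ and uses at most $\omega D$ variables.

The indicator that $x$ agrees with a given point on a set $J$ of coordinates is $\mathbf 1[1-\operatorname{dist}_J\ge1]$, where $\operatorname{dist}_J$ is the Hamming distance on $J$. Its weight is at most $2|J|+1$. Any $m$ distinct points are separated by at most $m$ coordinates, chosen greedily. So any labeling of $m$ points by values in $[-1,1]$ has weight at most $3m^2$.

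Say that position $t$ *reads* $J\subseteq[T]$ with bound $\bar Z$ if $\pi_{tj}=(1+x_j)/Z(x)$ for all $j\in J\cup\{*\}$, where $Z(x)\le\bar Z$.

**Lemma 11.** *Let $\psi$ be an $\mathbb R^{T+2}$-valued threshold sum of weight $B$ in the variables $J$, and let $\bar Z\ge1$. There are $V,M,\Gamma,F$ of total squared norm $O(|J|+1+\bar ZB)$ with the following properties.*

1. *At a position that reads $J$ with bound $\bar Z$, the MLP output is $\psi(x)$ and is locally constant in $\bar y_t$. No ReLU input is zero.*
2. *If $3\bar Z\le T$, every ReLU input is negative at a position with uniform attention.*

*Proof.* Let $V$ project onto the coordinates $J\cup\{*\}$. For a term $b\,\mathbf 1[\ell\ge1]$ with $b\neq0$ and $\ell=\ell_0+\sum_j\ell_jx_j$, define
$$u=3\bar Z\Big(\ell_0e_*+\sum_{j\in J}\ell_j(e_j-e_*)\Big)^{\!\top}\bar y_t .$$
At a reading position $u=3\bar Z\ell(x)/Z(x)$. This is at least 3 if $\ell(x)\ge1$, and at most 0 otherwise. So $(u-1)_+-(u-2)_+$ equals the indicator and is locally constant. Under uniform attention, $u=3\bar Z\ell_0/(T+1)$, which is less than 1 when $3\bar Z\le T$.

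Use two neurons, $s(u-1)_+$ and $s(u-2)_+$, with outgoing weights $\pm b/s$. Taking $s^2=\|b\|/(\bar Z\|\ell\|_1)$ makes their squared norm $O(\bar Z\|b\|\|\ell\|_1)$. Sum over the terms. ∎

**Lemma 12.** *Let $\psi$ be an $\mathbb R^{T+2}$-valued threshold sum of weight $B$. Some first layer of squared norm $O(T(1+B))$ gives $g_t=e_t+\psi(x)$ at every position. For any readout, its gradient has norm $O\big((1+\|\Theta\|^3)\,\|v+U\kappa\|\big)$.*

*Proof.* Take $W=(\log2)\big(\sum_te_t\big)e_z^\top$. All positions then have the same $\bar y_t$ and read $[T]$ with bound $2T+1$. Apply Lemma 11. Local constancy gives $\nabla_W\mathcal T=0$. All $g_t$ have the same Jacobian in $(V,M,\Gamma,F)$, so the remaining gradient is the transpose of that Jacobian applied to $\sum_t\lambda_t$. Now use (4). ∎

## Appendix B: Complete Constructions

### B.1 Proof of Proposition 4

Let $J$ be the set of variables used. Put $\varepsilon=(K/N)^{2/3}$, $L=10\log T$ and $H=L/\sqrt\varepsilon$. For an integer $r\le N$ chosen below, let $A=\{1,\dots,r\}$ and $A'=\{r+1,\dots,T\}$.

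*First layer.* Take
$$W=e_*\Big((\log2)\,e_z+(\log T)\sum_{j\in J\cup\{*\}}e_j\Big)^{\!\top}.$$
Position $*$ reads $J$ with bound $2B+3\le T/3$, and all other positions attend uniformly. Lemma 11 with $\psi=H(2f-1)e_z$ gives $g_*=e_*+H(2f-1)e_z$. At every other position $g_t=e_t$ and all neurons are inactive. The first layer has squared norm $O(B\log^2T+HB^2)=O(K/\sqrt\varepsilon)=O(\varepsilon N)$.

*Readout.* Take
$$U=\frac LH\,e_z\Big(\sum_{t\in A}e_t\Big)^{\!\top}-Le_*e_*^\top .$$
The logits are $L(2f-1)$ on $A$, zero on $A'$, and $-L$ at $*$. Up to $O(T^{-9})$ in $\ell_1$, attention is therefore uniform on $A$ when $f=1$ and uniform on $A'$ when $f=0$. Let $w_1$ and $w_0$ be the exact attention masses on $A$ in the two cases. Set
$$v=\sum_t\frac{\mathbf 1[t\in A]-w_0}{w_1-w_0}\,e_t .$$
Then $\mathcal T=f$ exactly.

*Norm.* We have $\|v\|^2=r+O(1)$ and $\|U\|^2=\varepsilon r+L^2$, so $\|\Theta\|^2\le r+C'\varepsilon N$. Choose $r=\lfloor(1-C'\varepsilon)N\rfloor$. For $C$ large this is at least $N/2$, and $N/r=1+O(\varepsilon)$.

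*Gradient.* Both $a_*$ and $\sum_ta_t|d_t|$ are $O(T^{-9})$. Also $\|g_t\|,\|q\|=O(T)$ and $\|\Theta\|\le\sqrt T$. By (3) and (4), $\nabla_U\mathcal T$ and $\lambda_*$ have norm $O(T^{-7})$. Only $g_*$ depends locally on the first layer, so the first-layer gradient is $O(T^{-5})$. Up to $O(T^{-8})$, the quantity $\|\nabla_v\mathcal T\|^2$ equals $1/r$ when $f=1$ and $1/(T-r)$ when $f=0$. Hence $S\le2p/r+O(1/T)$, which gives the claim. ∎

### B.2 Proof of Proposition 5

Choose four input positions and name them $(i,\pm)$ for $i\in\{0,1\}$. Put
$$r_i=e_{i+}-e_{i-},\qquad\rho=L^{-1/2},\qquad v=\frac{e_z}{\delta\rho}+\frac{\rho}{2\delta}(r_0+r_1).$$
Let $\theta=(\theta_{ij})_{i,j\in\{0,1\}}$ range over the box given by $|\theta_{ii}|\le1/4$ and $|\theta_{ij}|\le2L$ for $i\ne j$. For each label $i$, define

$$
q^i=5Le_*+4L(e_{i+}+e_{i-})+\theta_{i0}r_0+\theta_{i1}r_1,\qquad a^i=\sum_t\operatorname{softmax}_t(q^i_t)\,e_t,
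$$

$$
\xi^i=e_*-a^i+\mathbf 1[i=1]\,\delta\rho\,e_z,\qquad\kappa^i=\sum_ta^i_t\,(v_t-v^\top a^i)\,e_t .
$$

We will find $\theta$ and $U$ such that

$$
U^\top\xi^i=q^i\quad\text{and}\quad U\kappa^i=-v\qquad(i=0,1).\tag{5}
$$

*Estimates.* These hold uniformly on the box, using $T\delta^3\le1$. We have $a^i_*=1-O(\delta)$ and $a^i_{i\pm}=\delta e^{\pm\theta_{ii}}+O(\delta^2)$. All other positions have total weight $O(\delta^2)$. It follows that $\|\xi^i\|=O(\delta)$ and $v^\top a^i=\rho\sinh\theta_{ii}+O(\rho\delta)$. With an error of $O(\rho\delta)$ in $\ell_1$,

$$
\kappa^i=\frac\rho2\big(e^{\theta_{ii}}e_{i+}-e^{-\theta_{ii}}e_{i-}\big)-\rho\sinh(\theta_{ii})\,e_* .\tag{6}
$$

*Choice of $\theta$.* The equations (5) are compatible only if the four numbers $E_{ij}=(q^i)^\top\kappa^j+v^\top\xi^i$ vanish. Since $v^\top\xi^i=O(1)$, equation (6) gives

$$
E_{jj}=-\sqrt L\,\sinh\theta_{jj}+O(1),\qquad E_{ij}=\sqrt L\Big(\frac{\theta_{ij}}L\cosh\theta_{jj}-5\sinh\theta_{jj}\Big)+O(1)\quad(i\ne j).
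$$

Note that $5\sinh(1/4)<2$. So for $\delta_0$ small, each of the four functions $E_{ij}$ has opposite signs on the two faces where $\theta_{ij}$ is extremal. The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component has opposite signs on the corresponding pair of faces. Fix such a zero $\theta$.

*Choice of $U$.* Let $X$, $Q$ and $Y$ be the two-column matrices with columns $\xi^i$, $q^i$ and $\kappa^i$ respectively. On the four chosen coordinates, the leading terms of $\xi^0$ and $\xi^1$ have disjoint supports, and so do those of $\kappa^0$ and $\kappa^1$. The least singular values of $X$ and $Y$ are therefore $\Omega(\delta)$ and $\Omega(\rho)$. Let $\Pi$ be the orthogonal projection onto the column space of $X$, and set

$$
U=X(X^\top X)^{-1}Q^\top-(I-\Pi)\,v\,(1,1)\,(Y^\top Y)^{-1}Y^\top .
$$

Then $X^\top U=Q^\top$. The equations $E_{ij}=0$ say that $Q^\top\kappa^j=-X^\top v$, so $U\kappa^j=-\Pi v-(I-\Pi)v=-v$. This proves (5). Moreover $\|v\|=O(\sqrt L/\delta)$ and $\|U\|=O(L/\delta+\|v\|/\rho)=O(L/\delta)$.

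*Verification.* Apply Lemma 12 to
$$\psi=\xi^{f(x)}-e_*=-a^0+f(x)\,(\xi^1-\xi^0),$$
which has weight $O(1+\delta B)$. On an input with label $i$,
$$g_t=e_t-a^i+\mathbf 1[i=1]\,\delta\rho\,e_z ,$$
so $\|g_t\|\le2$ and $g_*=\xi^i$. By (5), the logits are $q^i_t$ plus a common constant, so the attention vector is $a^i$. Thus $\nabla_v\mathcal T=\mathbf 1[i=1]\,\delta\rho\,e_z$ and $\mathcal T=i$.

Further, $d_t=v_t-v^\top a^i$ and $\kappa=\kappa^i$. Hence $v+U\kappa=0$, and the first-layer gradient vanishes. The remaining gradient is $\nabla_U\mathcal T=\xi^i(\kappa^i)^\top$, of norm $O(\delta\rho)$. ∎

### B.3 Proof of Proposition 6

Assign a separate block of six input positions to each $i\le k$. On block $i$ define the vectors
$$\tau_i=(-2,-1,1,2,0,0),\qquad w_i=(2,-5,5,-2,0,0),\qquad r_i=(0,0,0,0,1,-1).$$
Call the first four positions of a block its *probes*. Let $(\tau,w)$ run over the entries of $(\tau_i,w_i)$ at the probes. For both signs $\phi=\pm1$,

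$$
\sum2^{\tau\phi}=\frac{27}4,\qquad\sum w\,2^{\tau\phi}=0,\qquad\sum\tau w\,2^{\tau\phi}=-\frac92.\tag{7}
$$

Put $\varepsilon=\delta/\sqrt k$, $L=\log(kT/\delta)$, $Z=e^L+\frac{27}4kT+T-4k$ and $\eta=T/Z$. Then $\delta/(9k)\le\eta\le\delta/k$. Define

$$
o=Le_*+(\log T)\sum_{t\text{ a probe}}e_t,\qquad\xi=\delta e_z+\varepsilon\sum_i\phi_i(x)\,r_i,\qquad v'=\frac2{9\eta\log2}\sum_ic_iw_i,
$$

$$
v=v'+\sum_i\frac{c_ir_i}{2\varepsilon},\qquad U=\frac{e_zo^\top}\delta+(\log2)\sum_i\Big(\frac{r_i}{2\varepsilon}+\frac{c_iv'}{\|c\|^2}\Big)\tau_i^\top .
$$

The readout has squared norm $O(k(k+L^2)/\delta^2)$. Apply Lemma 12 to $\psi=\xi-e_*$, which has weight $O(1+\delta B)$. This gives the norm bound.

Now $g_*=\xi$ and $q=o+(\log2)\sum_i\phi_i\tau_i$. By (7), $\sum_te^{q_t}=Z$. So $a_*=e^L/Z$, a probe of block $i$ has weight $\eta2^{\tau\phi_i}$, and every other position has weight $1/Z$.

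The second identity in (7) gives $\sum_ta_tv_t=0$. Hence $\mathcal T=v^\top\xi=f$, $d_t=v_t$ and $\kappa=\sum_ta_tv_te_t$. By (7) again, $o^\top\kappa=0$ and $\tau_i^\top\kappa=-c_i/\log2$. Therefore $U\kappa=-v$, and the first-layer gradient vanishes.

Finally, $\|\xi\|=\sqrt3\,\delta$, $1-a_*\le8\delta$ and $\|\kappa\|=O(\|c\|)$. Both $\nabla_v\mathcal T=\xi+\sum_ta_te_t-e_*$ and $\nabla_U\mathcal T=\xi\kappa^\top$ thus have norm $O(\delta)$. ∎

### B.4 The upper bounds in Theorems 2 and 3

*Theorem 2.* By A.2, take $B=3\omega D^2$, or $B=3m^2$ for a labeling of $m$ points. In both cases $B^2\log^2(BT)=O(N_0)$. Part (b) follows from Proposition 4.

If $N\ge C_2\max(T,N_0)$, apply Proposition 5 with $\delta=C_1\log N/\sqrt N$. Choose $C_1$ large, and then $C_2$ large. This ensures $\delta\le\delta_0T^{-1/3}$, $\delta B\le1$ and $\frac13\log N\le L\le\log N$. It follows that $\|\Theta\|^2\le N$ and $S=O(\log N/N)$. This proves the upper bound in (c), and in (a) for such $N$. If instead $CN_0\le N<C_2T$, apply Proposition 4 with budget $N/(2C_2)$.

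*Theorem 3(b).* Write $c_A\chi_A=\frac{c_A}2\cdot1+\frac{c_A}2(2\chi_A-1)$. Apply Proposition 6 with $k=2\omega$, $B=O(\omega D^2)$ and $\delta^2=C_1\omega(\omega+\log^2N)/N$. The condition on $N$ ensures that $\delta\le1$ and $\|\Theta\|^2\le N$.

*Theorem 3(a).* Put $k=\lceil4\log_2N\rceil$ and $s=2^{-k/2}\le N^{-2}$. The range of $N$ ensures $6k+2\le T$. Choosing signs greedily, write $f=\sum_{i\le k}2^{-i}\phi_i+f_{\rm rem}$ with $|f_{\rm rem}|\le s^2$. Apply B.3 to the sum, with $B=O(km^2)$ and $\delta^2=C_1\log^3N/N$.

Let $r_0=(1,-1)$ on two unused positions. Add $sr_0/2$ to $v$ and $(f_{\rm rem}(x)/s)\,r_0$ to $\xi$, leaving $U$ unchanged. The rows and columns of $U$ vanish at these positions, so $q$ and the attention weights are unchanged, and $\sum_ta_tv_t$ remains zero. The output is now exactly $f$.

For $C_1$ and then $C$ large, $\|\Theta\|^2\le N$. The readout gradient is still $O(\delta)$. Since $v+U\kappa=sr_0/2$, Lemma 12 bounds the first-layer gradient by $O(N^{3/2}s)=O(\delta)$. ∎

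## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 7

By (3) and (4),
$$\sum_tg_t\lambda_t^\top=(\nabla_v\mathcal T)\,v^\top+(\nabla_U\mathcal T)^\top U+(\nabla_U\mathcal T)\,U^\top .$$
Since $g_t=e_t+F^\top h_t$, the left side also equals $\sum_te_t\lambda_t^\top+F^\top\nabla_F\mathcal T$. Taking Frobenius norms and using Cauchy–Schwarz,

$$
\Big(\sum_t\|\lambda_t\|^2\Big)^{1/2}\le\|v\|\|\nabla_v\mathcal T\|+2\|U\|\|\nabla_U\mathcal T\|+\|F\|\|\nabla_F\mathcal T\|\le2P .
$$

So the sum of the $\lambda_t$ over any set of positions has norm at most $2P\sqrt{T+1}$.

From $1=v^\top\nabla_v\mathcal T$ we get $\|v\|\ge1/\gamma$ and $P\ge1$. The hypothesis then gives $2P\sqrt{T+1}\le\|v\|/2$. Summing over all positions yields $\|v+U\kappa\|\le\|v\|/2$, so $\|\kappa\|\ge\|v\|/(2R)$. Since $\|g_*\|\|\kappa\|\le\gamma$,
$$\|g_*\|\le2P/\|v\|\le2P\gamma .$$
Consequently,

$$
|d_*|\le\|v\|\|g_*\|+1\le3P,\qquad\|q\|\le R\|g_*\|\le2P^2.\tag{8}
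$$

Finally, $\sum_{t\ne*}\lambda_t=(1-a_*)v-a_*d_*q$. Hence $(1-a_*)\|v\|\le2P\sqrt{T+1}+6P^3$, and $\|v\|\ge1/\gamma$ finishes the proof. ∎

### C.2 The lower bound in Theorem 2(c)

Take $R=\sqrt N$ and an input with label 1. It suffices to show $GP^2\ge c\log N$, because $P^2=N\|\nabla\mathcal T(x)\|^2$ and such inputs have mass $p$.

Suppose instead that $GP^2<c\log N$, with $c$ small. The assumption $N\ge T\log^2T$ gives $\sqrt{N/T}=\Omega(\log N)$, so the hypothesis of Theorem 7 holds. Using $P\ge1$, that theorem gives

$$
1-a_*\le\frac{2P^2\sqrt{T+1}+6P^4}{\sqrt N}\le\min\Big\{\frac12,\;10c^2\sqrt{T/N}\,\log^2N\Big\}.
$$

By (8), any two readout logits differ by at most $2G\|q\|\le4GP^2$. Therefore
$$1-a_*\ge Ta_*e^{-4GP^2}\ge\tfrac12\,TN^{-4c}.$$
Together these imply $N^{1/2-4c}\le20c^2\log^2N$. For small enough $c$, this is false for every $N\ge2$. ∎

### C.3 Proof of Proposition 8

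Put $R=\max(1,\|\Theta\|)$. The map $\bar y_t\mapsto F^\top h_t$ is $R^3$-Lipschitz. Also $\|g_t\|\le4R^3$, and both $\|q\|$ and $|v^\top g_t|$ are at most $4R^4$. Since $\mathcal T(0)=1$, we have $\|\Theta\|\ge1/4$. It therefore suffices to rule out $D>CR^{16}$.

Call $j\in A$ *light* if row $j$ and column $j$ of $W$ have norm at most $R^{-7}$. At most $2R^{16}$ positions fail this test. Choose $x$ to split the light positions as evenly as possible between the two bit values. Call a light position *good* if $|q_j|\le1$ on input $x$. At most $16R^8$ more positions fail, so each bit value is carried by at least $D/4$ good positions. Flip a good position $j$ to obtain $x'$.

For any query, two light keys with the same bit have first-layer logits within $2\sqrt2$ of each other. Hence $\pi_{tj}=O(1/D)$ on both inputs. For $t\ne j$, the flip leaves the logits of all other keys unchanged, so $\bar y_t$ moves by $O(1/D)$. Thus $g_t$ moves by $O(R^3/D)$, the vector $q$ moves by $O(R^4/D)$, and the readout logit of $t$ moves by $O(R^7/D)$.

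Next, on either input, let $i$ be a good position with the same bit as $j$. As queries, $i$ and $j$ produce first-layer logits within $O(R^{-7})$ of each other, so their MLP outputs differ by $O(R^{-4})$. Their readout logits then differ by at most $|q_i|+|q_j|+O(1)=O(1)$. Hence $a_j=O(1/D)$ on both inputs.

Deleting position $j$ from the readout softmax changes each output by $O(R^4/D)$. After the deletion, the two outputs differ by $O(R^{11}/D)$. For $C$ large, this contradicts $|\chi_A(x)-\chi_A(x')|=1$. ∎

## Appendix D: Domination and Chain of Thought

### D.1 Proof of Theorem 9

(a) Define
$$\hat f(x)=1-f(x)+\sum_{x'\in X}(2f(x')-1)\,\mathbf 1[x=x'],$$
with the sum over distinct training points. This function equals $f$ on $X$ and $1-f$ elsewhere. By A.2, both $f$ and $\hat f$ have weight $O(mT^3)$ on the whole cube. Apply Proposition 5 to each, with $\delta=\delta_0/(mT^3)$. Both squared norms are $O(L^2/\delta^2)$ and both sharpness values are $O(\delta^2/L)$, where $L=O(\log(mT))$.

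Add neurons with zero weights and negative biases to equalize the widths and norms, raising the larger squared norm by at most 1. These neurons have zero gradient. The two models now have the same gradient at every training point. Their Hessians, which equal $2\,\mathbb E_X[\nabla\mathcal T\,\nabla\mathcal T^\top]$, therefore coincide.

(b) The learner picks any parity consistent with the sample and returns its transformer from Proposition 5, with $\delta=\delta_0/T^2$. Then $NS=O(\log T)$. The unperturbed loss is $\{0,1\}$-valued, so Hoeffding's lemma permits $\Sigma=1/2$. This gives the claim about (1).

Draw the target uniformly from all $2^T$ parities. Given the labeled sample, it is uniform over at least $2^{T-m}$ of them. Let $\bar f$ be the learner's prediction averaged over the weight noise. Distinct parities are at squared $L^2$ distance $1/2$, so at most one is at squared distance less than $1/8$ from $\bar f$. By Jensen's inequality, the expected noisy test loss is at least the squared distance from $\bar f$ to the target. It is therefore at least $1/8$ with probability at least $1-2^{m-T}$. By averaging, the same holds for some fixed target. ∎

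### D.2 Proof of Theorem 10

The lower bound is the argument for (2), since each prefix parity has mean $1/2$.

For the upper bound, use the readout of B.2 with $\delta=\delta_0/\sqrt T$, together with a cheaper first layer. Take
$$W=(\log T)\Big(\sum_te_t\Big)e_*^\top,\qquad V=\sqrt T\,\big(e_ze_z^\top+e_*e_*^\top\big).$$
Write $|x|$ for the number of ones in $x$. At every position,
$$V^\top\bar y_t=\frac{|x|}{2\sqrt T}\,e_z+\frac{\sqrt T}2\,e_* .$$

For each $j\in[T]$, use two neurons with the same incoming weights $2e_z-(2j/T)e_*$ and with biases $2/(3\sqrt T)$ and $1/(3\sqrt T)$. Their inputs are never zero. The difference of their outputs is locally constant and equals $\mathbf 1[|x|\ge j]/(3\sqrt T)$. Give them outgoing weights $\pm3\sqrt T(-1)^{j+1}(\xi^1-\xi^0)$, which have norm $O(1)$. One more neuron, with bias 1 and no incoming weights, writes $\xi^0-e_*$.

Since $f(x)=x_1\oplus\dots\oplus x_T=\sum_j(-1)^{j+1}\mathbf 1[|x|\ge j]$, every position receives the update $\xi^{f(x)}-e_*$. As in Lemma 12, the first-layer gradient vanishes. The matrices $V,M,\Gamma,F$ have squared norm $O(T)$, while $W$ and the readout have squared norm $O(T\log^2T)$. By B.2, the output is exact and $S=O(\delta^2/L)=O(1/(T\log T))$. ∎
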